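Claude

*Autonomous unpublished manuscript*

UDC 519.8

MATHEMATICS

# THE NUMBER OF LINEAR MAXIMIZATIONS NEEDED FOR FINDING SADDLE POINTS ON STRICTLY CONVEX SETS

**Abstract.** A continuously differentiable concave-convex function, or more generally a continuous monotone operator, is given on a product of two strictly convex sets. The sets are accessible through maximization of linear functions. Each lies between known concentric balls of radii $r$ and $1$, its support point has a known modulus of continuity $\omega$, and a ball of known radius $\rho\in[0,r]$ rolls inside it. For every $\omega$ we bound, independently of the dimension, the number of linear maximizations that reduce the gap function by a factor $\varepsilon$. For small $r$ and $\varepsilon$ the bound is optimal in high dimension, up to a factor depending only on $r$. In particular, if $\rho>0$ and the support point is $R$-Lipschitz, then $O_r(\sqrt{R/\rho}\,\ln(1/\varepsilon))$ maximizations suffice. The operator need not be strongly monotone, Lipschitz or nonvanishing. It is evaluated only at feasible points, and these evaluations are counted separately.

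**1°. Statement of the problem.** Dem'yanov [1] proposed to find a saddle point on strictly convex sets by moving toward the optimizers of the linearized function. Along the continuous version of his method the gap function of a smooth problem decays at least as fast as $e^{-t}$ (see [2], Lemma 2). We ask what decay is possible when every linear maximization is counted.

Let $\Omega_1,\Omega_2$ be strictly convex compact sets in Euclidean spaces, and put $\Omega=\Omega_1\times\Omega_2$. Let $f(X,Y)$ be continuously differentiable on $\Omega$, concave in $X$ and convex in $Y$. Write $Z=(X,Y)$ and $G=(\partial f/\partial X,\,-\partial f/\partial Y)$. Then

$$\langle G(Z)-G(Z'),Z-Z'\rangle\le 0\qquad (Z,Z'\in\Omega).\tag{1}$$

From now on $G$ is any continuous map on $\Omega$ satisfying (1). Thus monotone variational inequalities are included, also those on a single set.

Let $\sigma_i$ be the support function of $\Omega_i$, and put $\sigma(P)=\sigma_1(P_1)+\sigma_2(P_2)$. For $u\ne0$ let $\theta_i(u)$ be the maximizer of $\langle u,\cdot\rangle$ on $\Omega_i$. Computing it is a **linear maximization**. The **gap function** is

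$$H(Z)=\sigma(G(Z))-\langle G(Z),Z\rangle .\tag{2}$$

In the notation of [1] this is $\psi-\varphi$. It vanishes exactly at the solutions, and for a saddle problem it bounds the duality gap from above.

Fix $0<r\le1$ and $0\le\rho\le r$. Fix a nondecreasing function $\omega:[0,\infty)\to[0,2]$ such that $\omega(0)=0$, $\omega(2)=2$, and $\omega(t)/t$ is nonincreasing for $t>0$. In particular $\omega(t)\ge\min(t,2)$. Write $B(z,a)$ for the closed ball with center $z$ and radius $a$. We assume that, for $i=1,2$ and all unit vectors $u,u'$,

$$B(0,r)\subset\Omega_i\subset B(0,1),\tag{3}$$

$$|\theta_i(u)-\theta_i(u')|\le\omega(|u-u'|),\tag{4}$$

$$B(\theta_i(u)-\rho u,\ \rho)\subset\Omega_i .\tag{5}$$

Condition (4) measures strict convexity. Condition (5) measures smoothness and is void for $\rho=0$. After translation and scaling, every strictly convex body satisfies (3) and (4) for some $r$ and some $\omega$ with $\omega(+0)=0$. A body with $C^2$ boundary of positive curvature admits $\omega(t)=\min(Rt,2)$ and $\rho>0$.

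A method knows $r,\rho,\omega,\varepsilon$. It may perform linear maximizations and evaluate $G$ at finitely many points of $\Omega$. It must return $Z\in\Omega$ with $H(Z)\le\varepsilon H(0)$. Let $N^*(\varepsilon)$ be the least number of maximizations per set with which some method, possibly randomized, achieves this with probability at least $2/3$ on every such problem in every dimension.

For $0<\eta\le1$ put $\bar\eta=\max(\rho,\eta)$, and define $s=s(\eta)>0$, $n(\eta)$ and $I(\varepsilon)$ by

$$s\,\omega(s)^3=\eta^2\bar\eta,\qquad n(\eta)=\sqrt{\frac{\omega(s)}{s\,\bar\eta}},\qquad I(\varepsilon)=\int_\varepsilon^1 n(\eta)\,\frac{d\eta}{\eta}.\tag{6}$$

**Theorem 1.** *For $0<\varepsilon\le1/2$ we have $N^*(\varepsilon)\le C(r)\,I(\varepsilon)$, where $C(r)$ depends only on $r$, and a deterministic method attains this bound. If $r\le1/32$ and $\rho,\varepsilon\le c_0$, then $N^*(\varepsilon)\ge c\,I(\varepsilon)$, even for bilinear problems. Here $c,c_0>0$ are absolute constants.*

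**Corollary.** *Fix $r,\rho,\omega$ and let $\varepsilon\to0$. Then $N^*(\varepsilon)$ has at most the following order. It has exactly this order if $r\le1/32$ and $\rho\le c_0$.*

| $\omega(t)$, $t>0$ | $\rho>0$ | $\rho=0$ |
|---|---|---|
| $\min(Rt,2)$, $R\ge1$ | $\sqrt{R/\rho}\,\ln(1/\varepsilon)$ | $\sqrt{R/\varepsilon}$ |
| $2\min(t,1)^\beta$, $0\le\beta<1$ | $\varepsilon^{-(1-\beta)/(1+3\beta)}$ | $\varepsilon^{-2/(1+3\beta)}$ |

The entries follow by substitution in (6). The first shows that on smooth strongly convex sets the geometric decay of the continuous method can be kept, with a ratio independent of $f$ and of the dimension.

Gidel, Jebara and Lacoste-Julien [3] proved a geometric rate on strongly convex sets when the gradient is Lipschitz and both partial gradients are bounded away from zero. Without such a lower bound, Hough [2] obtained $H=O(k^{-1/2})$ after $k$ steps for a $C^1$ operator on one strongly convex set. On general sets, order $\varepsilon^{-2}$ is known for affine operators [4].

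For minimizing smooth strongly convex functions on strongly convex sets, the optimal number of linear maximizations was found by Grimmer and Liu [5] and by Pokutta [6]. The latter uses acceleration in the dual and also treats uniformly convex sets. In the minimization settings of [5, 7], smoothness of the set brings no improvement. In our problem it changes the order. Other borrowed ideas are credited where they are used.

The upper bound is proved in 2°–5° and the lower bound in 6°.

**2°.** We begin with the properties of $n$. The function $s(\eta)$ is continuous and increasing, and $s\le1$. From (6),

$$n(\eta)=\frac{\omega(s)^2}{\eta\bar\eta}=\frac{\eta}{s\,\omega(s)} .\tag{7}$$

By (6) and (7),

$$n(\eta)\sqrt{\bar\eta}\ \text{ is nonincreasing and at least }1,\qquad \eta^2n(\eta)\ \text{ is nondecreasing}.\tag{8}$$

In particular, $n$ is nonincreasing and $n\ge1$. Let $\varepsilon\le1/2$ and $0<a\le1$. The second property gives $I(\varepsilon)\ge\frac38n(\varepsilon)$ and $I(a\varepsilon)-I(\varepsilon)\le n(\varepsilon)/(2a^2)$. Hence

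$$I(a\varepsilon)\le3a^{-2}I(\varepsilon).\tag{9}$$

Further, for $0<\gamma\le1/n(\eta)$ and $\delta\ge0$,

$$\delta\,\omega(\gamma\delta)\le\eta+\bar\eta\,\delta^2/\gamma .\tag{10}$$

It suffices to check this for $\gamma=1/n(\eta)$. If $\gamma\delta\le s$, the left side is at most $ns\,\omega(s)=\eta$. Otherwise it is at most $\gamma\delta^2\omega(s)/s=\bar\eta\delta^2/\gamma$.

Consider one of the two sets and omit its index. Since $\theta$ is discontinuous at the origin, we regularize $\sigma$ by the squared gauge, as in [8]. For $S>0$ put

$$\Psi(U,S)=\max_{0\le\tau\le1}\big[\tau\sigma(U)+\tfrac12rS(1-\tau^2)\big].$$

This function is convex and positively homogeneous, and

$$\max\{\sigma(U),\,rS/2\}\le\Psi(U,S)\le\sigma(U)+rS/2.\tag{11}$$

The maximum in $\Psi(w,1)$ is attained at $\tau(w)=\min(1,\sigma(w)/r)$. Put $x(w)=\tau(w)\theta(w)$ and $x(0)=0$.

**Lemma 1.** *Let $0<\ell\le rS/n(\eta)$ and $w=(U+\ell p)/(S+\ell)$, where $U,p$ are vectors. For every unit vector $\nu$ and $0\le h\le\ell$,*

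$$\Psi(U+h\nu,S+h)-\Psi(U,S)\le h\Big[\langle x(w),\nu\rangle+(1-\tau(w))r+2\eta+2r\bar\eta\,\frac S\ell\,|\nu-p|^2\Big].\tag{12}$$

**Proof.** We first show that for any $y,y'$, with $d=|y-y'|$,

$$|x(y)-x(y')|\le2\omega(d/r).$$

Let $|y|\le|y'|$. We have $|\tau(y)-\tau(y')|\le\min(1,d/r)\le\omega(d/r)$, which settles the case $y=0$. If $y\ne0$, the unit vectors in the directions of $y$ and $y'$ differ by at most $d/|y|$. Therefore

$$\tau(y)\,|\theta(y)-\theta(y')|\le\min(1,|y|/r)\,\omega(d/|y|)\le\omega(d/r).$$

Adding the two estimates gives the claim.

Put $t(y)=r(1-\tau(y)^2)/2\le(1-\tau(y))r$. Then $\Psi(y',1)\ge\langle x(y),y'\rangle+t(y)$, with equality for $y'=y$. Interchanging $y$ and $y'$ gives

$$\Psi(y',1)-\langle x(y),y'\rangle-t(y)\le\langle x(y')-x(y),y'-y\rangle\le2d\,\omega(d/r).$$

Take $y=w$ and $y'=(U+\ell\nu)/(S+\ell)$, and let $\delta=|\nu-p|$. By homogeneity,

$$\Psi(U+\ell\nu,S+\ell)\le\langle x(w),U+\ell\nu\rangle+t(w)(S+\ell)+2\ell\delta\,\omega\big(\ell\delta/(rS)\big).$$

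Subtract $\Psi(U,S)\ge\langle x(w),U\rangle+t(w)S$ and apply (10) with $\gamma=\ell/(rS)$. This proves (12) for $h=\ell$. Convexity gives it for smaller $h$. ∎

**3°.** We now describe the method. Where [1] averages support points, we average inscribed balls, and at each step we solve an auxiliary problem on two balls. As in [1], the two players have different step lengths. Inner approximation by balls was used for minimization in [9]. The prediction $p_i$ below follows optimistic online learning [10], and the damping factor $\lambda$ follows [11].

One maximization per set gives $H(0)$. If $H(0)=0$, return $0$. Otherwise multiply $G$ by a positive constant so that $H(0)=r/16$. For $t\ge\alpha$ put

$$\alpha=\frac{\varepsilon r^2}{288},\qquad \eta(t)=\frac{\alpha}{\sqrt{\min(t,1)}},\qquad \Delta(t)=\frac{r\min(t,1)}{n(\eta(t))}.$$

By (8),

$$\Delta(t)\text{ is nondecreasing},\qquad \frac{\Delta(t)}t\text{ is nonincreasing},\qquad \frac{\Delta(t)}t\le\frac r{n(\eta(t))}\le1 .\tag{13}$$

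The method stores numbers $A,S_1,S_2$, balls $K_1,K_2$, and vectors $T,U,C$, each with two blocks. Initially

$$A=8\alpha,\qquad S_i=\alpha,\qquad K_i=B(0,Ar),\qquad T=C=0,\qquad U=AG(0).$$

We write $P=U+\alpha C$. Sums of sets are Minkowski sums. A step has three parts.

(a) Put $b=\Delta(A)/8$, $\ell_i=\Delta(S_i)$ and $\eta_i=\eta(S_i)$. Define $p_i$ by $T_i=\operatorname{center}K_i+(\operatorname{rad}K_i)\,p_i$, and let

$$w_i=\frac{U_i+\ell_ip_i}{S_i+\ell_i}.$$

Compute $\theta_i(w_i)$. With $\tau_i=(1-\eta_i)\min(1,\sigma_i(w_i)/r)$, form the ball

$$D_i=\tau_i\,B\big(\theta_i(w_i)-\rho w_i/|w_i|,\ \rho\big)+(1-\tau_i)\,B(0,r).\tag{14}$$

If $w_i=0$, take $D_i=B(0,r)$.

(b) Form the balls $W_i=D_i+(K_i-T_i)/b$. For $v\in W=W_1\times W_2$ put

$$Z(v)=\frac{T+bv}{A+b},\qquad \Gamma(v)=(A+b)\,G(Z(v))-P.$$

Find $v\in W$ and a vector $Q$ in the outward normal cone of $W$ at $v$ such that $E=\Gamma(v)-Q$ satisfies

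$$|E|^2\le2\alpha\langle E,v-C\rangle .\tag{15}$$

This is a relative error test of the kind introduced in [12]. We show in 5° how to meet it without linear maximizations.

(c) Let $\lambda=\min(1,\ \ell_1/|Q_1|,\ \ell_2/|Q_2|)$, where $\ell_i/0=\infty$. Set

$$A^+=A+\lambda b,\qquad K_i^+=K_i+\lambda bD_i,\qquad T^+=T+\lambda bv,$$

$$U^+=U+\lambda Q,\qquad S_i^+=S_i+\lambda|Q_i|,\qquad C^+=C+\lambda E/\alpha .$$

Call the step **full** if $\lambda=1$. At the first full step with $A^+\ge1$, stop and return $Z(v)$.

**Theorem 2.** *Assume (1), (3)–(5) and $0<\varepsilon\le1/2$. The method evaluates $G$ only in $\Omega$, stops after at most $2+36\,I(\alpha)/r$ steps, and returns $Z\in\Omega$ with $H(Z)\le\varepsilon H(0)$.*

By (9), this gives the upper bound in Theorem 1. If $\omega(t)\le Rt$ and $\rho>0$, the number of steps is at most

$$2+\frac{36}{r}\sqrt{\frac R\rho}\ \ln\frac{288}{\varepsilon r^2}.$$

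**4°.** We prove Theorem 2. At every step

$$T_i\in K_i\subset A\Omega_i,\qquad \operatorname{rad}K_i\ge Ar\bar\eta_i .\tag{16}$$

These relations hold initially. By (3) and (5), $D_i\subset\Omega_i$. Also $\operatorname{rad}D_i\ge\max(\rho,r\eta_i)\ge r\bar\eta_i$, and $\eta_i$ does not increase from step to step. For every $v\in W$,

$$T_i+bv_i\in K_i+bD_i\subset(A+b)\Omega_i.$$

Hence $Z(v)\in\Omega$ and $T_i^+=(1-\lambda)T_i+\lambda(T_i+bv_i)\in K_i^+$. This proves (16) by induction, and with it the feasibility of all evaluations.

The next lemma is a discrete substitute for differentiating $H$ along the continuous trajectory. For minimization, a related use of gradients at averaged points appears in [13]. Introduce a number $V$, initially $0$, with the update

$$V^+=(1-\lambda)V+\lambda(A+b)\langle G(Z),Z\rangle,\qquad Z=Z(v).$$

**Lemma 2.** *After any number of steps, with the sum taken over these steps,*

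$$\sum\lambda\langle Q,v\rangle\le V-\tfrac12\alpha|C|^2,\qquad V\le AH(0).\tag{17}$$

*After a full step, $\sigma(P)-V=AH(Z)$.*

**Proof.** Write $G=G(Z)$. The updates can be written as

$$(A,T,P,V)^+=(1-\lambda)(A,T,P,V)+\lambda(A+b)\,(1,Z,G,\langle G,Z\rangle).\tag{18}$$

For $\lambda=1$ this gives the last assertion. It also shows that $(A,T,P,V)$ is always a nonnegative combination of quadruples $(1,Z',G(Z'),\langle G(Z'),Z'\rangle)$ with $Z'\in\Omega$. By (1), for every $z\in\Omega$,

$$\mu(z):=\langle G(z),T\rangle+\langle P,z\rangle-V-A\langle G(z),z\rangle\ge0.$$

Taking $z=0$ gives $V\le\langle G(0),T\rangle\le AH(0)$.

Let $F=\langle P,T\rangle-AV$. Initially $F=0$, and (18) yields

$$F^+=(1-\lambda)^2F+\lambda(1-\lambda)(A+b)\mu(Z).$$

Thus $F\ge0$ throughout, and $F-F^+\ge\lambda[F-(A+b)\mu(Z)]$. On the other hand,

$$b\langle\Gamma(v),v\rangle=\langle(A+b)G-P,\ (A+b)Z-T\rangle=b\big[(A+b)\langle G,Z\rangle-V\big]+F-(A+b)\mu(Z).$$

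Consequently

$$\lambda\langle\Gamma(v),v\rangle\le V^+-V+(F-F^+)/b.$$

The numbers $b$ do not decrease, while $F$ is nonnegative and starts at zero. Summation by parts therefore gives $\sum\lambda\langle\Gamma(v),v\rangle\le V$.

Finally, (15) and $\lambda\le1$ imply

$$\lambda\langle E,v\rangle\ge\lambda\langle E,C\rangle+\frac{\lambda^2|E|^2}{2\alpha}=\frac\alpha2\big(|C^+|^2-|C|^2\big).$$

Since $Q=\Gamma(v)-E$, (17) follows. ∎

Let $\Psi_i=\Psi_i(U_i,S_i)$ denote the function of 2° for $\Omega_i$ at the current values. We claim that if $S_i\le A$ at the start of a step, then

$$\Psi_i^+-\Psi_i\le\lambda\langle Q_i,v_i\rangle+3\eta_i\,(S_i^+-S_i).\tag{19}$$

We may assume $Q_i\neq0$. Put $\nu=Q_i/|Q_i|$. Since $Q_i$ is normal to $W_i$ at $v_i$, the number $\langle\nu,v_i\rangle$ is the sum of the support functions of $D_i$ and $(K_i-T_i)/b$ at $\nu$.

The first ball in (14) contains $\theta_i(w_i)$. So the support function of $D_i$ at $\nu$ is at least

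$$(1-\eta_i)\big[\langle x(w_i),\nu\rangle+(1-\tau(w_i))r\big]\ge\langle x(w_i),\nu\rangle+(1-\tau(w_i))r-\eta_i .$$

By (13) and $S_i\le A$ we have $A/b\ge8S_i/\ell_i$. By (16) we have $|p_i|\le1$. So the support function of $(K_i-T_i)/b$ at $\nu$ is

$$\frac{\operatorname{rad}K_i}{b}\,(1-\langle\nu,p_i\rangle)\ge\frac{Ar\bar\eta_i}{2b}\,|\nu-p_i|^2\ge4r\bar\eta_i\,\frac{S_i}{\ell_i}\,|\nu-p_i|^2.$$

Hence the bracket in (12) is at most $\langle\nu,v_i\rangle+3\eta_i$. Lemma 1 with $h=\lambda|Q_i|\le\ell_i$ gives (19).

By (11), initially $\Psi_1+\Psi_2\le\frac32r\alpha$. As long as (19) has held at every step, Lemma 2 gives

$$\Psi_1+\Psi_2\le\tfrac32r\alpha+V-\tfrac12\alpha|C|^2+\mathcal E,\qquad \mathcal E=3\sum_{\text{steps}}\sum_i\eta_i\,(S_i^+-S_i).\tag{20}$$

Since $3\eta_i\le3\sqrt\alpha\le r/4$, we have $\mathcal E\le r(S_1+S_2)/4$. Also $V\le rA/16$ and $\alpha\le A/8$. Therefore (11) and (20) imply

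$$\tfrac r2(S_1+S_2)\le\tfrac r4A+\tfrac r4(S_1+S_2),$$

that is, $S_1+S_2\le A$. This also holds initially. By induction, (19), (20) and $S_1+S_2\le A$ hold throughout.

To count the steps, put $\chi(t)=\int_\alpha^t dt'/\Delta(t')$. By (13), every step raises $\chi(A)$ by at most $1/8$, and a full step raises it by at least $1/9$. A step that is not full increases some $S_i$ by $\Delta(S_i)$, and so raises $\chi(S_i)$ by at least $1/2$. If $k'$ of the first $k$ steps are full, then

$$\tfrac12(k-k')\le\chi(S_1)+\chi(S_2)\le2\chi(A)\le2\chi(8\alpha)+\tfrac14k.$$

Every full step except the terminal one ends with $A<1$, so $k'\le1+9[\chi(1)-\chi(8\alpha)]$. It follows that

$$k\le2k'+8\chi(8\alpha)\le2+18\chi(1)=2+\frac{36}r\int_\alpha^{\sqrt\alpha}n(\eta)\,\frac{d\eta}\eta\le2+\frac{36}rI(\alpha).$$

It remains to estimate the gap at the output. Since $S_i^+\le2S_i$ and $\int_\alpha^S\eta(t)\,dt\le\alpha(1+S)$,

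$$\mathcal E\le3\sqrt2\sum_i\int_\alpha^{S_i}\eta(t)\,dt\le5\alpha(2+A).$$

Moreover,

$$\sigma(P)\le\sigma(U)+\alpha(|C_1|+|C_2|)\le\Psi_1+\Psi_2+\alpha+\tfrac12\alpha|C|^2.$$

The last step is full and ends with $A\ge1$. By Lemma 2 and (20),

$$AH(Z)=\sigma(P)-V\le\tfrac52\alpha+5\alpha(2+A)\le18\alpha A.$$

Thus $H(Z)\le\varepsilon r^2/16\le\varepsilon H(0)$. ∎

**5°.** We turn to part (b) of the step. The map $\Phi(v)=\alpha(v-C)-\Gamma(v)$ is continuous and monotone on $W$. Condition (15) is equivalent to

$$|\Phi(v)+Q|\le\alpha|v-C|.\tag{21}$$

For given $v$, the best $Q$ is the projection of $-\Phi(v)$ onto the normal cone. With this choice, the left side vanishes at a solution $v^*$ of the variational inequality for $\Phi$ on $W$. Such a solution exists by Brouwer's theorem.

Divide $W$ into four pieces according to which blocks lie on their spheres. The left side of (21) is continuous on each piece. If $v^*=C$, then $v=C$ satisfies (21). Otherwise (21) holds at all points near $v^*$ in its piece. Hence a search through $C$ (if $C\in W$) and a sequence dense in each piece ends after finitely many evaluations.

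For a Lipschitz operator this search can be replaced by an efficient procedure.

**Theorem 3.** *Under the assumptions of Theorem 2, let $G$ be $L$-Lipschitz on $\Omega$ and put $\delta=\varepsilon H(0)$, both before the normalization. Then each step can be carried out with at most $6+9L/(\delta\,n(\alpha))$ evaluations of $G$. The total number of evaluations is*

$$O_r\Big(I(\varepsilon)+\frac L\delta\ln\frac1\varepsilon\Big),$$

*and for $\rho=0$ the logarithm can be omitted.*

**Proof.** We use a projected form of the anchored extragradient method [14–16]. Let $M$ be a Lipschitz constant of $\Phi$, and let $\operatorname{pr}$ be the projection onto the product of balls $W$. Start from $v_0=\operatorname{pr}C$ and $R_0=0$, and put

$$a_j=\frac{v_0+jv_j}{j+1},\qquad y_j=\operatorname{pr}\Big(a_j-\frac{jR_j}{(j+1)M}\Big),\qquad v_{j+1}=\operatorname{pr}\Big(a_j-\frac{\Phi(y_j)}M\Big),$$

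$$Q_{j+1}=M(a_j-v_{j+1})-\Phi(y_j),\qquad R_{j+1}=\Phi(v_{j+1})+Q_{j+1}.$$

Here subscripts denote iterations. The vector $Q_{j+1}$ is normal to $W$ at $v_{j+1}$. Let

$$\xi=(j+1)M(a_j-v_{j+1})=M\big[j(v_j-v_0)-(j+1)(v_{j+1}-v_0)\big].$$

Since the projection is nonexpansive,

$$|(j+1)R_{j+1}-\xi|\le(j+1)M|v_{j+1}-y_j|\le|jR_j-\xi|.$$

Put $\Xi_j=j^2|R_j|^2+2Mj\langle R_j,v_j-v_0\rangle$. Squaring and expanding the last inequality gives

$$\Xi_{j+1}-\Xi_j\le-2Mj(j+1)\langle R_{j+1}-R_j,\ v_{j+1}-v_j\rangle\le0,$$

by monotonicity of $\Phi$ and of the normal cone. Hence $\Xi_j\le0$, and

$$|R_j|\le2M|v_j-v_0|/j\le2M|v_j-C|/j.$$

Thus (21) holds for $j=\lceil2M/\alpha\rceil$, after $2j$ evaluations.

After the normalization we may take $M=\alpha+b\,\varepsilon rL/(16\delta)$, and $b\le r/(8n(\alpha))$. This gives the bound per step. The totals follow from Theorem 2 and (9), because (8) gives $I(\alpha)\le n(\alpha)\ln(1/\alpha)$ in general and $I(\alpha)\le2n(\alpha)$ for $\rho=0$. ∎

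**Remark.** The term $L/\delta$ cannot be avoided. For bilinear problems on two unit balls of large dimension, deterministic first-order methods need order $L/\delta$ gradient evaluations to reach duality gap $\delta$ [17]. Thus the geometric rate concerns the operations on the sets and does not extend to evaluations of the gradient.

**6°.** We prove the lower bound. The construction joins chains of the Nemirovski–Yudin type [18] at many scales, each attached at the optimum of the preceding ones. Hard sets built from balls also occur in [7].

**Theorem 4.** *Let $r\le1/32$ and $\rho,\varepsilon\le2^{-36}$. Let the dimension $d$ be sufficiently large, and let $\Omega_2$ be the unit ball. There is a point $X_0$ with the following property. For every randomized method that knows $f(X,Y)=\langle Y,X-X_0\rangle$ and makes at most $c\,I(\varepsilon)$ linear maximizations, there is a set $\Omega_1$ satisfying (3)–(5) on which its probability of success is below $2/3$. Here $c>0$ is absolute.*

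**Proof.** *The scales.* Put $\eta_*=2^{10}\varepsilon$, $\bar\rho=\max(\rho,\eta_*)\le2^{-26}$, and $m(\eta)=\omega(s(\eta))$. On $[\eta_*,\bar\rho]$ we have $\bar\eta=\bar\rho$, and so $n(\eta)=m(\eta)^2/(\eta\bar\rho)$.

Start from $\eta_*$. From a selected value $\eta$, pass to the least $\eta'\in[16\eta,\bar\rho]$ with $m(\eta')\ge2m(\eta)$, as long as there is one. List the selected values as $\eta_1>\dots>\eta_J=\eta_*$. Let $s_j,m_j,n_j$ be the corresponding values of $s,m,n$. Then

$$\eta_{j+1}\le\eta_j/16,\qquad m_{j+1}\le m_j/2,\qquad n_j\ge2^{13}.$$

The integral of $n(\eta)/\eta$ from $\eta_j$ to the next larger selected value (to $\bar\rho$ if $j=1$) is at most $n_j\ln16+n_j/4\le4n_j$. By (8), the integral over $[\bar\rho,1]$ is at most $2n(\bar\rho)\le2n_J$. Hence

$$I(\eta_*)\le6\sum_jn_j.\tag{22}$$

Put

$$\kappa=4\bar\rho,\qquad l_j=m_j/16,\qquad N_j=2\lfloor2^{-13}n_j\rfloor,\qquad \Lambda_j=2l_j^2N_j/\eta_j .$$

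From (7) and $2^{-13}n_j\le N_j\le2^{-12}n_j$ we obtain

$$\frac14\le\frac{2\kappa\eta_jN_j}{l_j^2}\le\frac12,\qquad \kappa\le\Lambda_j\le\frac{\omega(s_j)}{16s_j}.\tag{23}$$

Let $N'=\sum N_j$ and $N=N'-N_J/2$. By (22) and (9), $N\ge c\,I(\varepsilon)$ with an absolute $c>0$. We show that $N$ maximizations do not suffice.

*The sets.* Let $e_0,e_1,\dots,e_{N'}$ be orthonormal, with $e_0$ fixed, and write $x_k=\langle x,e_k\rangle$. Divide the indices $1,\dots,N'$ into consecutive levels of sizes $N_1,\dots,N_J$. If $k$ is the $i$-th index of level $j$, put

$$c_k=\eta_j\Big(2-\frac{i-1}{N_j}\Big),\qquad o_k=\frac{c_k/l_j}{1/\kappa+1/\Lambda_j}.$$

Then $\kappa\eta_j/(2l_j)\le o_k\le2\kappa\eta_j/l_j$. By (23),

$$\sum_{k\in\text{level }j}o_k\le\frac{l_j}2,\qquad\sum_{k\in\text{level }j}o_k^2\le\kappa\eta_j,\qquad\sum_{k>N}o_k^2\ge\frac{\kappa\eta_*}{64}.\tag{24}$$

Let $O_j$ be the sum of $o_ke_k$ over the levels before $j$. Put $o=O_{J+1}$ and $o'=\sum_{k\le N}o_ke_k$. For $k$ in level $j$ define

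$$V_k=O_j+l_je_k,\qquad \Pi_k=\operatorname{conv}\{0,V_1,\dots,V_k\}.$$

By (24), $O_{j+1}$ is a convex combination of $O_j$ and the vertices of level $j$. Hence $o\in\Pi_{N'}$. For $o'$ and for every point of $\Pi_{N'}$, the coordinates in level $j$ are nonnegative and have sum at most $l_j$. At all these points the function

$$g(x)=\sum_j\ \sum_{k\in\text{level }j}\Big(\frac{c_kx_k}{l_j}-\frac{x_k^2}{2\Lambda_j}\Big)$$

lies between $0$ and $2\sum\eta_j\le3\bar\rho$. Thus $a(x)=\kappa+g(x)-g(o')$ lies in $[\bar\rho,7\bar\rho]$. Define

$$\Omega^{(k)}=K_0+\operatorname{conv}\bigcup_{x\in\Pi_k}B(x,a(x)),\qquad K_0=\tfrac1{32}\operatorname{conv}\bigcup_{|q|\le1}B(4qe_0,\ 1-q^2).$$

*Verification of (3)–(5).* We have $B(0,1/32)\subset K_0\subset B(0,1/8)$ and $0\in\Pi_k\subset B(0,1/4)$. This gives (3).

For a unit vector $u$, the unique support point of $K_0$ is $(4qe_0+(1-q^2)u)/32$, where $q$ is the point of $[-1,1]$ nearest to $2u_0$. It is $13/32$-Lipschitz in $u$, and it equals $e_0/8$ when $u_0\ge1/2$.

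The unique support point of the second summand is $x+a(x)u$, where $x$ is the unique maximizer of $\langle u,x\rangle+g(x)$ on $\Pi_k$. So $\Omega^{(k)}$ is strictly convex, and (5) holds because $a(x)\ge\rho$.

Let $x,x'$ correspond to unit vectors $u,u'$. Put $t=|u-u'|>0$ and $z=\omega(t)/16$. Let $d_j$ be the norm of the part of $x-x'$ in level $j$. Adding the two optimality conditions gives

$$\sum_jd_j^2/\Lambda_j\le t\,|x-x'|.$$

For levels with $s_j>t$, (23) gives $\Lambda_j\le z/t$. For levels with $s_j\le t$, we have $d_j^2\le2l_j^2$ and $l_j\le z$, while $l_{j+1}\le l_j/2$. Therefore $|x-x'|^2\le z|x-x'|+3z^2$, whence $|x-x'|\le3z$.

Optimality also gives $|a(x)-a(x')|\le|x-x'|$. The support points of $\Omega^{(k)}$ thus differ by at most

$$\tfrac{13}{32}t+6z+7\bar\rho t\le\omega(t),$$

which is (4).

*One maximization reveals one direction.* Put $\zeta=\min_j\eta_j/(4N_j)$. We claim that if a unit vector $u$ has $|u_i|\le\zeta$ for $k\le i\le N'$, then all the sets $\Omega^{(k)},\dots,\Omega^{(N')}$ have the same support point in the direction $u$.

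Let $x$ be the maximizer on $\Pi_k$, let $\xi=u+\nabla g(x)$, and let $j$ be the level of $k$. For an index $i$ in level $j'$ put $y_i=l_{j'}\xi_i$. For $i>k$ we have $x_i=0$, so $y_i\le c_i+\zeta$. Also

$$y_k\ge c_k-l_j^2/\Lambda_j-\zeta\ge c_k-3\eta_j/(4N_j)\ge\eta_j .$$

Hence $y_i\le y_k$ for the later indices of level $j$. The maximum $y^*$ of $y_i$ over level $j$ is therefore attained at an index $i\le k$, and $y^*\ge\eta_j$.

For $i$ in level $j$ we have $\langle\xi,V_i-O_j\rangle=y_i$. For $i$ in a later level, (24) gives

$$\langle\xi,V_i-O_j\rangle\le\tfrac12y^*+3\sum_{j'>j}\eta_{j'}\le y^*.$$

So the maximum of $\langle\xi,\cdot\rangle$ on $\Pi_{N'}$ is attained in $\Pi_k$, and hence at $x$. By concavity, $x$ maximizes $\langle u,\cdot\rangle+g$ on $\Pi_{N'}$. The claim follows.

*The two sets differ near one point.* Let $h=(\kappa^2-|o'|^2)^{1/2}$. By (24), $\kappa/2\le h\le\kappa$. Put

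$$X_0=\big(\tfrac18+h+\tfrac{\eta_*}{256}\big)e_0.$$

This point does not depend on $e_1,\dots,e_{N'}$.

The definition of $o_k$ gives $a(o)\ge\kappa+\kappa^{-1}\sum_{k>N}o_k^2$. Consequently

$$a(o)^2-|o|^2\ge h^2+\kappa\eta_*/64\ge(h+\eta_*/256)^2.$$

Thus $X_0\in e_0/8+B(o,a(o))\subset\Omega^{(N')}$.

Now take the unit vector $u^*=(he_0-o')/\kappa$. On the span of $e_1,\dots,e_N$, the concave function $\langle u^*,x\rangle+a(x)$ is stationary at $o'$, where its value is $h^2/\kappa$. Since $u_0^*=h/\kappa\ge1/2$, the support function of $\Omega^{(N)}$ at $u^*$ is at most $(1/8+h)u_0^*$. Therefore

$$\operatorname{dist}(X_0,\Omega^{(N)})\ge\eta_*/512=2\varepsilon.$$

For the given $f$,

$$H(X,Y)=\sigma_1(Y)-\langle Y,X_0\rangle+|X-X_0|,\qquad H(0)=|X_0|\le1.$$

On $\Omega^{(N')}$, success forces $|X-X_0|\le\varepsilon$. On $\Omega^{(N)}$, every such $X$ is infeasible. So no output succeeds on both sets.

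*The two sets cannot be distinguished.* Choose $e_1,\dots,e_{N'}$ as a uniformly random orthonormal system orthogonal to $e_0$. Run the method, answering its $k$-th query, normalized to a unit vector $u^k$, by the support point of $\Omega^{(k)}$. That answer involves only $u^k$ and $e_0,\dots,e_k$. Hence $u^k$ depends only on the random seed and on $e_1,\dots,e_{k-1}$.

It follows that $\mathbb E\langle u^k,e_i\rangle^2\le1/(d-k)$ for $i\ge k$. By Chebyshev's inequality, for large $d$, with probability at least $3/4$ we have $|\langle u^k,e_i\rangle|\le\zeta$ for all $k\le N$ and all $i\ge k$.

On this event the runs on $\Omega^{(N)}$ and $\Omega^{(N')}$ both coincide with the run just described, so they have the same output. The two probabilities of success therefore sum to at most $5/4$. For some fixed orthonormal system, one of them is at most $5/8<2/3$. ∎

This completes the proof of Theorem 1. The best dependence on $r$ is not determined here.

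## REFERENCES

1. V. F. Dem'yanov, Successive approximations for finding saddle points, *Dokl. Akad. Nauk SSSR* (1967).
2. M. Hough, Convergence of the Frank–Wolfe algorithm for monotone variational inequalities, arXiv:2603.12104 (2026).
3. G. Gidel, T. Jebara, S. Lacoste-Julien, Frank–Wolfe algorithms for saddle point problems, *AISTATS* (2017).
4. A. Juditsky, A. Nemirovski, Solving variational inequalities with monotone operators on domains given by linear minimization oracles, *Math. Program.*, 156 (2016).
5. B. Grimmer, N. Liu, Lower bounds for linear minimization oracle methods optimizing over strongly convex sets, arXiv:2602.22608 (2026).
6. S. Pokutta, The optimal $T^{-4}$ rate for linear-oracle optimization over strongly convex sets, arXiv:2612.16902 (2026).
7. S. Pokutta, Smoothness of the feasible set does not accelerate linear-oracle methods, arXiv:2611.39621 (2026).
8. J. Abernethy, K. A. Lai, K. Y. Levy, J.-K. Wang, Faster rates for convex-concave games, *COLT* (2018).
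9. A. Auslender, R. Shefi, M. Teboulle, A moving balls approximation method for a class of smooth constrained minimization problems, *SIAM J. Optim.*, 20 (2010).
10. A. Rakhlin, K. Sridharan, Online learning with predictable sequences, *COLT* (2013).
11. Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford, Optimal and adaptive Monteiro–Svaiter acceleration, *NeurIPS* (2022).
12. M. V. Solodov, B. F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, *Set-Valued Anal.*, 7 (1999).
13. A. Cutkosky, Anytime online-to-batch, optimism and acceleration, *ICML* (2019).
14. T. Yoon, E. K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, *ICML* (2021).
15. S. Lee, D. Kim, Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems, *NeurIPS* (2021).
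16. Y. Cai, A. Oikonomou, W. Zheng, Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion, *ICML* (2024).
17. Y. Ouyang, Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, *Math. Program.*, 185 (2021).
18. A. S. Nemirovski, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
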